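# Systems of Vector Equilibrium Problems in Arbitrary Banach Spaces under a Sequential Condition of $(S)_+$ Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Huang and Kim solved systems of vector equilibrium problems on bounded closed convex subsets of reflexive Banach spaces under an $(S)_+$-condition for nets. We prove an existence theorem for any number of closed convex sets in arbitrary Banach spaces. It assumes diagonal quasiconvexity, upper semicontinuity on products of polytopes, and a convergence condition for *triangular* sequences, whose terms satisfy the equilibrium inequalities against earlier terms and weak subsequential limits. In the original setting, it follows that quasiconcavity can be dropped, continuity can be weakened to cone upper semicontinuity, and sequences can replace nets even for uncountable systems. Moreover, some solution is supported by positive functionals. We also prove a converse for finite monotone systems of variational inequalities with bounded demicontinuous operators on bounded sets.

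**Mathematics Subject Classification (2020).** 49J40, 47J20, 46B50.

**Key words:** $(S)_+$-conditions, Nonreflexive Banach spaces, Systems of variational inequalities, Systems of vector equilibrium problems, Triangular sequences

## 1. Introduction

Systems of vector equilibrium problems give a common form to games with vector payoffs and to coupled variational inequalities. In infinite dimensions, their feasible sets are seldom compact in the topology for which their data are continuous. Much of the existence theory deals with this mismatch.

Ansari, Schaible and Yao [1, 2] treated such systems by maximal element theorems, with compactness and semicontinuity in the same topology. For a single problem, Brézis, Nirenberg and Stampacchia [3] had replaced global semicontinuity by a condition of pseudomonotone type. Related conditions were used for vector problems in [4] and on product sets in [5]. Browder's $(S)_+$-condition [6] was adapted to bifunctions and vector problems in [7–9]. In 2006, Fang, Huang and Kim [10, Theorem 4.1] obtained an existence theorem for systems on bounded closed convex subsets of reflexive spaces. They assumed:

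1. a sign condition on the diagonal;
2. cone quasiconcavity in each player's own variable;
3. vector 0-diagonal convexity and a joint cone upper semicontinuity;
4. continuity in the unknown;
5. an $(S)_+$-condition for nets;
6. nonemptiness of certain vector infima.

Later, Kanzow and Steck [11, Proposition 4.1] gave a sequential form of the theorem of [3] for one scalar bifunction on a weakly compact set. Noncompact problems were treated by László [12] under coercivity conditions, and by Fakhar, Hajisharifi and Soltani [13] by asymptotic methods in spaces whose balls are sequentially compact for a weaker topology. In these results a compact set is supplied by the hypotheses. An older alternative, due to Horvath [14], assumes that the sets to be intersected have arbitrarily small measure of noncompactness.

In this paper we ask only for convergence along triangular sequences. Under diagonal quasiconvexity and semicontinuity on products of polytopes, this gives a solution for any index set, without reflexivity or boundedness (Theorem 4.1). As a consequence, the theorem of [10] holds with a stronger conclusion under vector 0-diagonal convexity, cone upper semicontinuity in the unknown, and a sequential $(S)_+$-condition alone (Corollary 4.1). For finite monotone systems with bounded demicontinuous operators on bounded sets, our condition holds for all constant perturbations exactly when all of them are solvable on every product of nonempty closed convex subsets (Theorem 4.3). This converse is in the spirit of the one proved by Ernst and Théra [15] for linear operators on Hilbert spaces.

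Section 2 fixes the notation. Section 3 introduces the sequential conditions and gives examples. Section 4 contains the existence theorems and the converse.

## 2. Preliminaries and Formulations

Let $I$ be a nonempty set. For $i\in I$, let $K_i$ be a nonempty closed convex subset of a real Banach space $X_i$, and let $C_i$ be a pointed closed convex cone with nonempty interior in a real Banach space $Y_i\ne\{0\}$. The *strong* and *weak* topologies on $K=\prod_i K_i$ are the products of the norm and weak topologies. Weak convergence is written $\rightharpoonup$. Finite sets count as countable.

Given $\Phi_i:K\times K_i\to Y_i$, we seek $x\in K$ with

$$\text{(SVEP)}\qquad \Phi_i(x,y)\notin-\operatorname{int}C_i,\qquad \forall i\in I,\ y\in K_i.$$

In the notation of [10], $\Phi_i(x,y)=F_i(x_{\bar i},x_i,y)$. Put

$$G_i(y)=\{x\in K:\Phi_i(x,y)\notin-\operatorname{int}C_i\}.$$

The solution set $\Omega$ is the intersection of all the sets $G_i(y)$.

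**Special cases.**

(1) The choice $Y_i=\mathbb R$, $C_i=\mathbb R_+$ gives a system of scalar equilibrium problems (SEP).

(2) The choice $\Phi_i(x,y)=\langle T_i(x),y-x_i\rangle$, with $T_i:K\to L(X_i,Y_i)$, gives a system of vector variational inequalities (SVVIP).

(3) Both choices together give a system of variational inequalities (SVIP).

**DEFINITION 2.1.** A mapping $g:K\to Y_i$ is *$C_i$-upper semicontinuous* if $g^{-1}(w-\operatorname{int}C_i)$ is strongly open for every $w\in Y_i$.

**DEFINITION 2.2** (cf. [10, 16]). Consider all $x\in K$ and all representations $x_i=\sum_{k=1}^m t_ky_k$ as a convex combination of points of $K_i$. The mapping $\Phi_i$ is

(i) *vector 0-diagonally convex* if always $\sum_k t_k\Phi_i(x,y_k)\notin-\operatorname{int}C_i$;

(ii) *0-diagonally quasiconvex* if always $x\in G_i(y_k)$ for some $k$.

*Remark 2.1.* Since $-\operatorname{int}C_i$ is convex, (i) implies (ii). Property (ii) gives $x\in G_i(x_i)$ for every $x\in K$.

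Let $\mathcal V$ be the set of families $V=(V_i)_{i\in I}$ of nonempty finite sets $V_i\subset K_i$, directed by coordinatewise inclusion. Put

$$K_V=\prod_{i\in I}\operatorname{co}V_i,\qquad \Omega_V=\bigcap_{i\in I}\bigcap_{y\in V_i}G_i(y).$$

We call the compact set $K_V$ a *box*. The strong and weak topologies agree on it.

A subset $H$ of a product is *determined by* $N\subset I$ if it contains every point of the product that agrees on $N$ with a point of $H$. We use two known results.

**LEMMA 2.1** (Ross and Stone [17]). *In a product of separable metric spaces, the closure of every open set is determined by a countable set of indices.*

**LEMMA 2.2** (Kadec and Pełczyński; see [18, Theorem 1.5.6]). *A bounded subset of a Banach space which is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.*

## 3. Sequential $(S)_+$-Conditions

In [10], the family $\{\Phi_i\}$ is called of class $(S)_+$ if a net $x^\alpha\rightharpoonup x$ converges strongly whenever

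$$\operatorname{Liminf}\Phi_i(x^\alpha,x_i)\subset Y_i\setminus(-\operatorname{int}C_i),\qquad\forall i\in I.$$

Here Liminf is the vector limit inferior of [8]. We need only one property of it, immediate from its definition: it lies in the closure of the set of terms of the net. Since $Y_i\setminus(-\operatorname{int}C_i)$ is closed, every family of class $(S)_+$ has the following property.

**DEFINITION 3.1.** The family $\{\Phi_i\}$ is *sequentially $(S)_+$* if every sequence $x^n\rightharpoonup x$ in $K$ with $x^n\in G_i(x_i)$ for all $i$ and $n$ converges strongly.

In a nonreflexive space there may be no weak limit to test against, so we also test against earlier terms. Fix finite, possibly empty, sets $A_i\subset K_i$. They allow coercivity conditions to be included (Remark 3.1). Any fixed choice may be used, unless one is specified.

**DEFINITION 3.2.** A sequence $\{x^n\}\subset K$ is *triangular* if there is a countable set $J\subset I$, equal to $I$ when $I$ is countable, with the following properties. For $i\notin J$, the point $x_i^n$ does not depend on $n$. For $i\in J$ and every $n$, we have $x^n\in G_i(y)$ whenever

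(a) $y\in A_i$; or

(b) $y=x_i^m$ for some $m<n$; or

(c) $y$ is the weak limit of a subsequence of $\{x_i^m\}_m$.

We call $J$ an *active set*. Subsequences of triangular sequences are triangular.

**DEFINITION 3.3.** The family $\{\Phi_i\}$ is

(i) of *class $(S)_{\rm tr}$* if every triangular sequence has a strongly convergent subsequence;

(ii) of *class $(P)_{\rm tr}$* if every triangular sequence has a weakly convergent subsequence whose limit belongs to each set $G_i(y)$ that contains the whole sequence.

If all the sets $G_i(y)$ are strongly closed, then $(S)_{\rm tr}$ implies $(P)_{\rm tr}$.

**PROPOSITION 3.1.** *Let each $K_i$ be weakly compact and each $\Phi_i$ be 0-diagonally quasiconvex. Then every triangular sequence has a subsequence $x^n\rightharpoonup x$ with $x^n\in G_i(x_i)$ for all $i$ and $n$. In particular, a sequentially $(S)_+$ family is then of class $(S)_{\rm tr}$.*

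*Proof.* Only countably many coordinates vary. The Eberlein–Šmulian theorem and a diagonal argument therefore give a weakly convergent subsequence. The inclusion follows from (c) for active indices and from Remark 2.1 for the others. □

*Remark 3.1.* The proof needs only relative weak compactness of each coordinate of the sequence. It therefore also applies if, for each $i$, the $i$th projection of $\bigcap_{y\in A_i}G_i(y)$ is relatively weakly compact. For countable $I$, it suffices that $\bigcap_i\bigcap_{y\in A_i}G_i(y)$ be relatively weakly compact.

Let $\Delta=\{u\in\ell^1:u\ge0,\ \sum_k u_k=1\}$. This set is not weakly compact. Define $Q:\ell^1\to\ell^\infty$ by $(Qu)_k=\sum_{l\le k}u_l$. The skew part of $Q$ is a multiple of Gossez's operator [19], and

$$\langle Qu,u\rangle=\tfrac12\Big(\sum_ku_k\Big)^2+\tfrac12\sum_ku_k^2. \tag{3.1}$$

**EXAMPLE 3.1.** Let $I$ be arbitrary, $K_i=\Delta$ and $A_i=\emptyset$. Consider (SVIP) with

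$$T_i(x)=\sum_{j\in I}c_{ij}Qx_j+b_i(x).$$

Assume that $c_{ij}\ge0$, $c_{ii}>0$, $\sum_jc_{ij}<\infty$, and that $b_i:K\to\ell^\infty$ is strongly continuous with relatively norm compact range. Then the family is of class $(S)_{\rm tr}$.

One may read $x_i$ as the distribution of arrival times of population $i$, and the sum as a queueing cost. The coupling need not be small or monotone.

*Proof.* Let $\{x^n\}$ be triangular with active set $J$. After a diagonal extraction, $x_j^n\to p_j$ entrywise for every $j\in I$, and $b_i(x^n)\to\beta_i$ in norm for every $i\in J$. Put $\gamma_i=\beta_i+\sum_jc_{ij}Qp_j$. After another extraction, $\langle\gamma_i,x_i^n\rangle$ has a limit $a_i$ for every $i\in J$.

Let $r_j^n=(x_j^n-p_j)^+$ and $\delta_j=1-\|p_j\|_1$. Dominated convergence gives $\|x_j^n-p_j-r_j^n\|_1\to0$. Hence $\|r_j^n\|_1\to\delta_j$, and for $i\in J$,

$$\Big\|T_i(x^n)-\gamma_i-\sum_jc_{ij}Qr_j^n\Big\|_\infty\to0.$$

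The vectors $Qr_j^n$ have entries in $[0,1]$ and tend to $0$ entrywise, hence weak\*. Since $x_i^n\ge r_i^n$, formula (3.1) gives $\langle Qr_i^n,x_i^n\rangle\ge\frac12\|r_i^n\|_1^2$. By (b), for $i\in J$ and every $m$,

$$0\le\limsup_n\langle T_i(x^n),x_i^m-x_i^n\rangle\le\langle\gamma_i,x_i^m\rangle-a_i-\tfrac12c_{ii}\delta_i^2.$$

Letting $m\to\infty$ gives $\delta_i=0$. Thus $x_i^n\to p_i$ in norm. □

*Remark 3.2.* Class $(S)_{\rm tr}$ does not force any $\Omega_V$ to be relatively weakly compact. In Example 3.1, take $I=\{1,2\}$ and let $(c_{ij})$ be the identity matrix. Put $q(t)=(t(1-t)^{k-1})_{k\ge1}$. Let $b_1(x)=b_2(x)=-Qq(t)$, where $t$ is the point of $[1/3,2/3]$ nearest to the first entry of $x_2$.

Fix $V$. The vectors $q(t)$, $t\in[1/3,2/3]$, are linearly independent, so one of them, say $q$, lies outside $\operatorname{co}V_1$. Separation in the topology of entrywise convergence gives a finitely supported $w$ with $\langle w,y-q\rangle>0$ for $y\in V_1$. Write $w=Qh$, where $h$ is finitely supported and has sum zero. For small $\varepsilon>0$, the point $u=q+\varepsilon h$ lies in $\Delta$ and

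$$\langle T_1(u,q),y-u\rangle=\varepsilon\langle w,y-q\rangle-\varepsilon^2\langle w,h\rangle>0,\qquad y\in V_1.$$

Also $T_2(\cdot,q)=0$. Thus $\Omega_V$ contains $O\times\{q\}$ for a neighborhood $O$ of $u$ in $\Delta$, and $O$ contains a homothetic copy of $\Delta$.

**EXAMPLE 3.2.** Reflexivity cannot simply be deleted from the theorem of [10]. Let $I$ be a singleton, $K=\Delta$, $(Q'u)_k=\sum_{l\ge k}u_l$ and $\Phi(x,y)=\langle Q'x,y-x\rangle$. The operator $Q'$ has the same quadratic form (3.1) as $Q$. Hence $\Phi$ is continuous, concave in $x$, affine in $y$ and zero on the diagonal. It is of class $(S)_+$ because the weak and norm topologies agree on $\Delta$. There is no solution, since for the unit vectors $e_k$ we have $\Phi(x,e_k)\to-\langle Q'x,x\rangle\le-1/2$.

**EXAMPLE 3.3.** Definition 3.1 is strictly weaker than $(S)_+$, even on weakly compact sets. Let $I$ consist of a symbol $0$ and all subsets $E$ of $\mathbb N$. Let $K_0$ be the closed unit ball of $\ell^2$, and let $K_E=[0,1]$ and $\Phi_E=0$. The points $p^k=(e_k,(1_E(k))_E)$ form a strongly closed discrete set $Z$. Put $\Phi_0(x,y)=2$ for $x\in Z$, and $\Phi_0(x,y)=\langle x_0,y-x_0\rangle$ otherwise. This function is upper semicontinuous in $x$ and 0-diagonally convex.

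Suppose that $x^n\rightharpoonup x$ and $\Phi_0(x^n,x_0)\ge0$. No sequence of distinct points of $Z$ converges in every coordinate $E$. Hence, for large $n$, any term in $Z$ equals $x$. The other terms satisfy $\|x_0^n-x_0\|^2\le\langle x_0,x_0-x_0^n\rangle\to0$. So the family is sequentially $(S)_+$.

A weakly convergent subnet of $\{p^k\}$ violates $(S)_+$. Moreover, $\Omega\supset Z$, so $\Omega$ is not strongly compact.

## 4. Existence Results

We first construct approximate solutions whose inequalities, for each $i$, survive any change within the box outside countably many coordinates. Without this extra property, the next lemma is the product form of the KKM theorem, which goes back to Peleg [20]. The fixed point map is modeled on that of Nash [21].

**LEMMA 4.1.** *Let $V\in\mathcal V$. Suppose that each $\Phi_i$ is 0-diagonally quasiconvex and each $G_i(y)\cap K_V$ is closed. Then there are $x\in K_V$ and countable sets $N_i\subset I$ such that, for every $i$,*

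$$z\in K_V,\quad z_j=x_j\ \ (j\in N_i)\quad\Longrightarrow\quad z\in G_i(y)\ \ (y\in V_i). \tag{4.1}$$

*Proof.* For $i\in I$ and nonempty $E\subset V_i$, put

$$D(i,E)=\{x\in K_V:x_i\in\operatorname{co}E\}.$$

This is a product of compact metric spaces. By quasiconvexity it is covered by the closed sets $G_i(y)\cap D(i,E)$, $y\in E$. Let $H(i,E,y)$ be the closure of the interior of $G_i(y)\cap D(i,E)$ relative to $D(i,E)$. Boundaries of closed sets are nowhere dense and $E$ is finite, so these interiors have dense union. Hence

$$D(i,E)=\bigcup_{y\in E}H(i,E,y). \tag{4.2}$$

For fixed $i$, Lemma 2.1 gives a countable set $N_i$, which we take to contain $i$, that determines each $H(i,E,y)$ in $D(i,E)$. Since $i\in N_i$, it also determines these sets in $K_V$. For $y\in V_i$, put

$$H_i(y)=\bigcup_{E\ni y}H(i,E,y).$$

This set is compact, is contained in $G_i(y)$ and is determined by $N_i$. It is nonempty by (4.2) with $E=\{y\}$. It is therefore the preimage of a nonempty compact subset of the metrizable space $\prod_{j\in N_i}\operatorname{co}V_j$. The distance to that subset gives a continuous function $h_{i,y}:K_V\to[0,\infty)$ with zero set $H_i(y)$. Put $s_i=\sum_{y\in V_i}h_{i,y}$.

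Let $t=(t_{i,y})$ range over the product of the probability simplices on the sets $V_i$, and define $x(t)_i=\sum_yt_{i,y}y$. By Tychonoff's fixed point theorem, the continuous self-map

$$t\longmapsto\left(\frac{t_{i,y}+h_{i,y}(x(t))}{1+s_i(x(t))}\right)_{i,y}$$

has a fixed point $t$. For $x=x(t)$ we obtain $s_i(x)t_{i,y}=h_{i,y}(x)$.

Fix $i$ and apply (4.2) to $E=\{y:t_{i,y}>0\}$. Some $y\in E$ has $h_{i,y}(x)=0$, and so $s_i(x)=0$. Thus $x\in H_i(y)$ for all $y\in V_i$, which proves (4.1). □

The second lemma adapts Whitley's proof [22] of the Eberlein–Šmulian theorem.

**LEMMA 4.2.** *Let $\mathcal U$ be an ultrafilter on a set $\Lambda$, and let $u$ map $\Lambda$ into a Banach space $Z$. One can assign a set $B(\lambda_1,\dots,\lambda_k)\in\mathcal U$ to each nonempty finite sequence in $\Lambda$ so that the following holds. Let $\{\lambda_n\}$ be such that, for every $k$,*

$$\lambda_n\in B(\lambda_1,\dots,\lambda_k)\quad\text{for all large }n.$$

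*If a subsequence of $\{u(\lambda_n)\}$ converges weakly to $y\in Z$, then $u$ converges weakly to $y$ along $\mathcal U$.*

*Proof.* If $\lim_{\mathcal U}\|u\|=\infty$, take $B(\lambda_1,\dots,\lambda_k)=\{\lambda:\|u(\lambda)\|>k\}$. Then $\|u(\lambda_n)\|\to\infty$, and no subsequence converges weakly.

Otherwise $u$ has a weak\* limit $\xi\in Z^{**}$ along $\mathcal U$. Given $\lambda_1,\dots,\lambda_k$, the span of $\xi,u(\lambda_1),\dots,u(\lambda_k)$ is finite dimensional. Choose a nonempty finite subset $F$ of the unit ball of $Z^*$ such that $\|\zeta\|\le2\max_{f\in F}|\zeta(f)|$ on this span. Define

$$B(\lambda_1,\dots,\lambda_k)=\{\lambda:|f(u(\lambda))-\xi(f)|<1/k\ \text{ for all }f\in F\}.$$

If $y$ is as in the statement, then $|f(y)-\xi(f)|\le1/k$ for $f\in F$. Therefore every $w$ in the span of $u(\lambda_1),\dots,u(\lambda_k)$ satisfies

$$\|w-\xi\|\le2\|w-y\|+2/k.$$

Letting $k\to\infty$ gives $\|w-\xi\|\le2\|w-y\|$ on the span of all the $u(\lambda_n)$. By Mazur's theorem, $y$ lies in the norm closure of that span. Hence $y=\xi$. □

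**THEOREM 4.1.** *Let $I$ be any nonempty set, and let each $K_i$ be a nonempty closed convex subset of a real Banach space. Suppose that*

(1) *each $\Phi_i$ is 0-diagonally quasiconvex;*

(2) *each set $G_i(y)$ has closed intersection with every box;*

(3) *$\{\Phi_i\}$ is of class $(P)_{\rm tr}$.*

*Then (SVEP) has a solution. Suppose in addition that*

(4) *$I$ is countable, or each $\Phi_i(\cdot,y)$ is continuous on every box.*

*Then $\Omega$ is weakly compact, and every weakly open subset of $K$ containing $\Omega$ contains some $\Omega_V$. If the family is also of class $(S)_{\rm tr}$, these two assertions hold for the strong topology.*

*Proof.* **Step 1: the candidate.** Let $\Lambda$ be the set of pairs $\lambda=(V^\lambda,x^\lambda)$, with $V^\lambda\in\mathcal V$ and $x^\lambda\in K_{V^\lambda}$, that satisfy (4.1) for some countable sets $N_i(\lambda)$. Fix such sets and an enumeration of each. By Lemma 4.1, the sets

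$$\Lambda(W)=\{\lambda:V^\lambda\supset W\},\qquad W\in\mathcal V,$$

form a filter base. Let $\mathcal U$ be any ultrafilter containing them.

If $x_i^\lambda$ has a weak limit in $X_i$ along $\mathcal U$, call it $v_i$. It belongs to $K_i$, which is weakly closed. If there is no such limit, choose $v_i\in K_i$ arbitrarily. We shall show that $x^\lambda\rightharpoonup v$ along $\mathcal U$ and that $v\in\Omega$. Let $B_i(\lambda_1,\dots,\lambda_k)$ be the sets given by Lemma 4.2 for the map $\lambda\mapsto x_i^\lambda$.

**Step 2: extraction of a triangular sequence.** Fix $i_0\in I$ and $B\in\mathcal U$. Let $I_0=I$ if $I$ is countable, and $I_0=\{i_0\}$ otherwise. Enumerate $I_0$ and put $J_0=\emptyset$.

Suppose that $\lambda_1,\dots,\lambda_{n-1}$ and a finite set $J_{n-1}$ have been chosen. Form $J_n$ by adding to $J_{n-1}$ the first $n$ elements (or all, if there are fewer) of $I_0$ and of each $N_i(\lambda_m)$ with $i\in J_{n-1}$ and $m<n$. Define $W^n\in\mathcal V$ by

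$$W_i^n=A_i\cup\{v_i\}\cup\{x_i^{\lambda_m}:m<n\},\qquad i\in I.$$

Choose

$$\lambda_n\in B\cap\Lambda(W^n)\cap\bigcap_{i\in J_n}\ \bigcap_{1\le k<n}B_i(\lambda_1,\dots,\lambda_k).$$

This is possible because the right side is a finite intersection of members of $\mathcal U$.

The set $J=\bigcup_nJ_n$ is countable. It contains $I_0$, and it contains $N_i(\lambda_n)$ for all $i\in J$ and all $n$. Put

$$z_i^n=x_i^{\lambda_n}\quad(i\in J),\qquad z_i^n=v_i\quad(i\notin J).$$

Since $v_i\in V_i^{\lambda_n}$ for all $i$, we have $z^n\in K_{V^{\lambda_n}}$. Hence (4.1) gives

$$z^n\in G_i(y),\qquad i\in J,\ y\in V_i^{\lambda_n}. \tag{4.3}$$

Each $i\in J$ belongs to $J_n$ for all large $n$, so Lemma 4.2 applies to it. We obtain:

$(*)$ If $i\in J$ and a subsequence of $\{z_i^n\}$ converges weakly, then its limit is $v_i$, and $x_i^\lambda\rightharpoonup v_i$ along $\mathcal U$.

By (4.3), $(*)$ and the inclusion $W^n\subset V^{\lambda_n}$, the sequence $\{z^n\}$ is triangular with active set $J$. Every weakly convergent subsequence of it has limit $v$.

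**Step 3: existence.** By (3), the sequence $\{z^n\}$ has a weakly convergent subsequence. Thus $(*)$ gives $x_{i_0}^\lambda\rightharpoonup v_{i_0}$ along $\mathcal U$. As $i_0$ was arbitrary, $x^\lambda\rightharpoonup v$.

Given $i_0\in I$ and $y\in K_{i_0}$, perform Step 2 with $B=\{\lambda:y\in V_{i_0}^\lambda\}$. By (4.3), the whole sequence $\{z^n\}$ lies in $G_{i_0}(y)$. Condition (3) gives $v\in G_{i_0}(y)$. Hence $v\in\Omega$.

Suppose that the family is also of class $(S)_{\rm tr}$. If $x^\lambda$ did not converge strongly to $v$ along $\mathcal U$, then

$$B=\{\lambda:\|x_{i_0}^\lambda-v_{i_0}\|\ge\varepsilon\}\in\mathcal U$$

for some $i_0$ and $\varepsilon>0$. The sequence obtained in Step 2 from this $B$ would have a strongly convergent subsequence. Its limit would be $v$, which contradicts the definition of $B$. So the convergence is strong in this case.

**Step 4: compactness.** Assume (4). Let $x\in\Omega_W$ and put $V_i=W_i\cup\{x_i\}$. By Remark 2.1, $x\in K_V\cap\Omega_V$. We claim that $(V,x)\in\Lambda(W)$.

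If $I$ is countable, take $N_i=I$. In the other case, the set

$$\{z\in K_V:\Phi_i(z,y)=\Phi_i(x,y)\text{ for all }y\in V_i\}$$

is a countable intersection of open sets containing $x$. Choose a basic neighborhood of $x$ inside each of them, and let $N_i$ consist of the indices that these neighborhoods restrict. Then (4.1) holds, which proves the claim.

Give $K$ the weak topology, or the strong topology if the family is of class $(S)_{\rm tr}$. Let $\mathcal F$ be a filter base on $K$ each of whose members meets every $\Omega_W$. By the claim, the sets

$$\{\lambda\in\Lambda(W):x^\lambda\in E\},\qquad W\in\mathcal V,\ E\in\mathcal F,$$

form a filter base. Apply Steps 1–3 to an ultrafilter containing it. We obtain a point of $\Omega$ in the closure of every member of $\mathcal F$.

In particular, every filter base on $\Omega$ has a cluster point in $\Omega$, so $\Omega$ is compact. If an open set $O\supset\Omega$ contained no $\Omega_W$, then $\mathcal F=\{K\setminus O\}$ would give a solution outside $O$, which is impossible. □

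*Remark 4.1.* For countable $I$, existence holds under a weaker form of (3). The limit $x$ need belong to $G_i(y)$ only when the sequence lies in $G_i(w)$ for every $w$ in the segment $[x_i,y]$.

Indeed, by Lemma 4.1 the closed sets $G_i(w)\cap K_V$, with $i\in I$ and $w\in\operatorname{co}V_i$, have the finite intersection property. Hence they have a common point. Let $B_0\subset\Lambda$ consist of all pairs formed by some $V$ and such a point. Choose $\mathcal U$ to contain $B_0$, and replace $B$ by $B\cap B_0$ in Step 2. Since $J=I$, the sequence used in Step 3 then lies in $G_{i_0}(w)$ for all $w\in[v_{i_0},y]$, as required. The case of one scalar bifunction on a weakly compact set gives [11, Proposition 4.1].

Vector 0-diagonal convexity yields a stronger conclusion.

**THEOREM 4.2.** *Let $I$ and $K_i$ be as in Theorem 4.1. Suppose that each $\Phi_i$ is vector 0-diagonally convex, each $\Phi_i(\cdot,y)$ is $C_i$-upper semicontinuous, and $\{\Phi_i\}$ is of class $(S)_{\rm tr}$. Then there are $x\in\Omega$ and nonzero functionals $\mu_i\in Y_i^*$, nonnegative on $C_i$, such that*

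$$\mu_i(\Phi_i(x,y))\ge0,\qquad\forall i\in I,\ y\in K_i. \tag{4.4}$$

*Proof.* Let $\widehat G_i(y)$ be the set of $x\in K$ such that

$$\sum_kt_k\Phi_i(x,y_k)\notin-\operatorname{int}C_i$$

for every representation $y=\sum_kt_ky_k$ as a convex combination in $K_i$. Put $\Psi_i(x,y)=0$ if $x\in\widehat G_i(y)$, and $\Psi_i(x,y)=-1$ otherwise. We apply Theorem 4.1 to the scalar family $\{\Psi_i\}$.

First, $\widehat G_i(y)$ is strongly closed. Suppose that $w=\sum_kt_k\Phi_i(x,y_k)\in-\operatorname{int}C_i$. For $z$ near $x$, semicontinuity gives

$$\Phi_i(z,y_k)\in\Phi_i(x,y_k)-w-\operatorname{int}C_i\quad\text{for all }k.$$

Hence $\sum_kt_k\Phi_i(z,y_k)\in-\operatorname{int}C_i$.

Second, $\Psi_i$ is 0-diagonally quasiconvex. Otherwise $x_i$ is a convex combination of points $y^l$ with $x\notin\widehat G_i(y^l)$. Substitute for each $y^l$ a representation witnessing this. Since $-\operatorname{int}C_i$ is convex, the resulting representation of $x_i$ contradicts vector 0-diagonal convexity.

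Third, $\widehat G_i(y)\subset G_i(y)$, so sequences triangular for $\{\Psi_i\}$ are triangular for $\{\Phi_i\}$. Thus $\{\Psi_i\}$ is of class $(S)_{\rm tr}$, and by closedness it is of class $(P)_{\rm tr}$.

Theorem 4.1 gives a point $x$ in all the sets $\widehat G_i(y)$. Then $x\in\Omega$, and $\operatorname{co}\Phi_i(x,K_i)$ is disjoint from the open convex cone $-\operatorname{int}C_i$. The separation theorem gives $\mu_i$. □

**COROLLARY 4.1.** *Let $I$ be arbitrary, and let each $K_i$ be nonempty, convex and weakly compact. Suppose that*

(1) *each $\Phi_i$ is vector 0-diagonally convex;*

(2) *each $\Phi_i(\cdot,y)$ is $C_i$-upper semicontinuous;*

(3) *$\{\Phi_i\}$ is sequentially $(S)_+$.*

*Then (SVEP) has a solution satisfying (4.4), with $\mu_i$ as in Theorem 4.2. If $I$ is countable or all the $\Phi_i(\cdot,y)$ are continuous, then $\Omega$ is strongly compact.*

*Proof.* By Remark 2.1 and Proposition 3.1, the family is of class $(S)_{\rm tr}$. The sets $G_i(y)$ are strongly closed, so Theorems 4.1 and 4.2 apply. □

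Bounded closed convex subsets of reflexive spaces are weakly compact, and $(S)_+$ implies its sequential form. Hence Corollary 4.1 contains [10, Theorem 4.1].

**COROLLARY 4.2.** *In (SEP), let $I$ be arbitrary and each $K_i$ be weakly compact. Let each $\Phi_i$ be 0-diagonally quasiconvex and each $\Phi_i(\cdot,y)$ be upper semicontinuous on boxes. Suppose that, whenever a sequence $x^n\rightharpoonup x$ satisfies $\liminf_n\Phi_j(x^n,x_j)\ge0$ for all $j$, we have*

$$\limsup_n\Phi_i(x^n,y)\le\Phi_i(x,y),\qquad\forall i\in I,\ y\in K_i.$$

*Then (SEP) has a solution.*

*Proof.* Proposition 3.1 and the last hypothesis give $(P)_{\rm tr}$. Apply Theorem 4.1. □

**COROLLARY 4.3.** *In (SVVIP), let each $T_i$ be continuous from the strong topology to the operator norm, and let the family be of class $(S)_{\rm tr}$. Then the solution set is nonempty and strongly compact. In particular, this holds in Example 3.1.*

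*Proof.* The mappings $\Phi_i$ are continuous in $x$, affine in $y$, and vanish at $y=x_i$. Thus all the hypotheses of Theorem 4.1 hold. In Example 3.1, the series defining $T_i$ converges uniformly, so $T_i$ is continuous. □

We finish with the converse. Its third condition is a one-sided relative of Grothendieck's double limit criterion [23].

**THEOREM 4.3.** *Let $I$ be finite, each $K_i$ be bounded, $A_i=\emptyset$ and $X=\prod_iX_i$. Let $T=(T_i):K\to X^*$ be monotone and demicontinuous (norm-to-weak\* continuous), with bounded range. The following are equivalent.*

(i) *For every $f\in X^*$, the family associated with $T+f$ is of class $(P)_{\rm tr}$.*

(ii) *For every $f\in X^*$ and all nonempty closed convex sets $D_i\subset K_i$, problem (SVIP) for $T+f$ on $\prod_iD_i$ has a solution.*

(iii) *Every sequence in $K$ satisfying*

$$\liminf_{m\to\infty}\ \liminf_{n\to\infty}\ \langle Tx^n,x^m-x^n\rangle\ge0 \tag{4.5}$$

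*has a weakly convergent subsequence.*

*Proof.* (i) ⇒ (ii). Since $A_i=\emptyset$ and the sets $D_i$ are weakly closed, the restricted family is of class $(P)_{\rm tr}$. The functions $\langle T_ix+f_i,y-x_i\rangle$ are strongly continuous in $x$ and 0-diagonally convex. Apply Theorem 4.1.

(ii) ⇒ (iii). Suppose that $\{x^n\}$ satisfies (4.5) and has no weakly convergent subsequence. Since $I$ is finite, some coordinate sequence $\{x_j^n\}$ is not relatively weakly compact. Inequality (4.5) passes to subsequences. By Lemma 2.2 we may therefore assume that $u_n=(x_j^n,1)$ is a basic sequence in $X_j\times\mathbb R$.

Extend its coordinate functionals $u_k^*$ to the whole space, and put

$$g=\sum_k2^{-k}u_k^*/\|u_k^*\|.$$

Then $0<g(u_n)\le2^{-n}\|u_n\|\to0$. Let $D_j=\overline{\operatorname{co}}\{x_j^n:n\ge1\}$, let $D_i=K_i$ for $i\ne j$, and let $D=\prod_iD_i$. For $s\in D$, the nonzero vector $(s_j,1)$ lies in the closed span of $\{u_n\}$ and has nonnegative coordinates. Hence $g(s_j,1)>0$. Defining $h\in X^*$ by $h(x)=g(x_j,0)$, we get

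$$\lim_nh(x^n-s)=-g(s_j,1)<0,\qquad s\in D. \tag{4.6}$$

Take all further limits along a free ultrafilter on $\mathbb N$. Let $\eta$ be the weak\* limit of $Tx^n$, and let $d=\lim\langle Tx^n,x^n\rangle$. For each $m$, the number $\eta(x^m)-d$ is at least the inner lower limit in (4.5). Therefore $\lim\eta(x^n)\ge d$. By monotonicity, for $s\in D$,

$$\lim\langle Ts-\eta,x^n-s\rangle\le\lim\langle Tx^n-\eta,x^n-s\rangle=d-\lim\eta(x^n)\le0.$$

With $f=h-\eta$, this and (4.6) give $\lim\langle Ts+f,x^n-s\rangle<0$ for every $s\in D$. But $x^n\in D$, so summing the inequalities for a solution $s$ on $D$ would give $\langle Ts+f,x^n-s\rangle\ge0$ for all $n$. This contradicts (ii).

(iii) ⇒ (i). Let $\{x^n\}$ be triangular for $T+f$. Pass to a subsequence along which $f(x^n)$ converges. Summing the inequalities (b) over $i$ gives

$$\langle Tx^n,x^m-x^n\rangle\ge f(x^n)-f(x^m),\qquad m<n.$$

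Thus (4.5) holds, and we may assume that $x^n\rightharpoonup x$.

Suppose that $\langle T_ix^n+f_i,y-x_i^n\rangle\ge0$ for all $n$. For $0<t\le1$, let $w^t$ be obtained from $x$ by replacing $x_i$ with $x_i+t(y-x_i)$. The assumed inequality and (c) give $\langle Tx^n+f,w^t-x^n\rangle\ge0$. By monotonicity, $\langle Tw^t+f,w^t-x^n\rangle\ge0$. Let $n\to\infty$, divide by $t$, and let $t\to0$. We obtain $\langle T_ix+f_i,y-x_i\rangle\ge0$, as required. □

*Remark 4.2.* For $T=0$, Theorem 4.3 is a classical characterization of weak compactness, contained in James's theorem [24]. For $T=Q$ on $\Delta$, its conditions hold on a set that is not weakly compact. They fail for $Q'$, although $Q$ and $Q'$ have the same quadratic form. We do not claim a converse for nonmonotone systems.

*Remark 4.3.* Testing finite dimensional solutions against their weak limit is the method of [3, 10]. For one operator on a reflexive space, the passage to sequences appears in Browder and Hess [25]. The removal of quasiconcavity comes from using a KKM argument in place of best responses, as in [1, 2]. The new steps are the stability property (4.1) and the extraction in Step 2. They handle uncountably many coordinates by sequences, and they derive the existence of the weak limit from a hypothesis on triangular sequences alone.
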